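\documentclass[]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Trajectory fitting for rough processes with small noise : a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X^\ve$ solve a stochastic Volterra equation with a singular kernel, a noise of size $\ve\to0$ and an unknown drift parameter. Gloter and Yoshida proved that the trajectory fitting estimator of this parameter is asymptotically normal and that, under a quantitative identifiability condition, its rescaled error converges in every $L^p$. We give a short, self-contained proof of both statements, based on one contraction estimate and the Pythagorean theorem. It needs only a square integrable kernel and one derivative of the drift. It also shows that the quantitative identifiability condition follows from the other assumptions.
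\end{abstract}

\section{Introduction}

Volterra equations driven by a Brownian motion go back to Berger and Mizel \cite{BM}. With a singular kernel (see \cite{Wang,ALP}), their solutions are rougher than Brownian paths, which makes them natural models for volatility \cite{GJR}.

Inference under small noise is well developed for diffusion type processes (see \cite{Kut94,SU,GLV}). For rough processes, Gloter and Yoshida \cite{GY} consider the observation on $[0,T]$ of
\begin{equation*}
X^\ve_t=x_0+\int_0^tK(t-s)b(X^\ve_s,\ts)ds+\ve\int_0^tK(t-s)a(X^\ve_s)dB_s,
\end{equation*}
where, for instance, $K(u)=cu^{\alpha-1/2}$ with $\alpha\in(0,1/2)$. They estimate $\ts$ by the parameter $\hat\theta_\ve$ whose noiseless trajectory is closest to $X^\ve$ in $L^2([0,T])$. The same estimator is studied for non-singular models in \cite[Chapter 7]{Kut94}, and a quasi-likelihood method is developed in \cite{GY2}.

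The main result of \cite{GY}, Theorem 4.4, states that $\ve^{-1}(\hat\theta_\ve-\ts)$ converges in probability to an explicit Gaussian vector, and in every $L^p$ under an additional identifiability condition. We know of no other proof than the one given there. It controls the contrast and its gradient, and uses a Sobolev embedding to obtain uniformity in $\theta$. It expands the solution in $\ve$, differentiates it twice in $\theta$, and finds the limits of the score and of the Hessian. For the moments, it derives a preliminary rate from a Gagliardo--Nirenberg inequality, and uses this rate to bound the probability that the Hessian degenerates.

We prove the whole theorem without differentiating the contrast or studying its uniform convergence. The proof has two parts.
\begin{itemize}
\item We insert the expected first order approximation, in $\ve$ and $\theta$ together, into the Volterra equation. It solves the equation up to an explicit small error, so it is close to the solution by the contraction estimate which also gives existence. This yields both expansions at once, with no a priori bound on the solution.
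\item The Pythagorean theorem gives a deterministic bound on the distance between the estimator and its linearization. The bound holds for every observed path, so the theorem follows by taking $L^p$ norms. There is no exceptional event, and the moments need no separate argument.
\end{itemize}

Both parts rest on classical ideas. The consistency argument is that of Wolfowitz \cite{Wol}. The linearization of a minimum distance estimator by a projection is found in Pollard \cite{Pol} and Millar \cite{Mil} (see also \cite[Chapter 2]{Hop}). The exponentially weighted norm is due to Bielecki \cite{Bie} and is used for stochastic Volterra equations in \cite{ALP}. Our expansion follows the usual way of differentiating the fixed point of a uniform contraction (see e.g.\ \cite[Section 7]{ABD} for that principle). The expansion in $\ve$ alone is known for smoother drifts \cite{Qiao,GY,DH}. Our contribution is to reduce the theorem of \cite{GY}, moments included, to the two steps above. We use none of the results just cited, and we prove both steps in full.

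Section \ref{S:model} presents the model, the estimator and the contraction estimate. Section \ref{S:cons} deals with consistency, and Section \ref{S:clt} with the main theorem. The contraction estimate is proved in Section \ref{S:app}.

\section{Model and assumptions}\label{S:model}

Let $B$ be an $r$-dimensional Brownian motion on a filtered probability space $(\Omega,(\mathcal F_t)_{t\ge0},\P)$ with the usual conditions. Fix $T>0$, $x_0\in\R^d$, a compact set $\Theta\subset\R^{d_\Theta}$ and a real kernel $K\in L^2([0,T])$. The kernels of \cite{GY} are of this kind, since they satisfy $\abs{K(u)}\le cu^{\alpha-1/2}$ with $\alpha>0$. For $\ve\in[0,1]$ and $\theta\in\Theta$, consider the equation
\begin{equation}\label{E:sde}
X^\ve_t(\theta)=x_0+\int_0^tK(t-s)b(X^\ve_s(\theta),\theta)ds+\ve\int_0^tK(t-s)a(X^\ve_s(\theta))dB_s,
\end{equation}
where $a:\R^d\to\R^d\otimes\R^r$ and $b:\R^d\times\Theta\to\R^d$. Our assumptions are numbered as in \cite{GY}.

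\medskip\noindent\textbf{A1.} Both $a$ and $b$ are continuous, and they are Lipschitz in $x$ with a constant $\ell$ that does not depend on $\theta$.

\medskip
We write $\abs{\cdot}$ for the Euclidean and operator norms, $M^*$ for the transpose of a matrix $M$, and $K\star u(t)=\int_0^tK(t-s)u_sds$. The norm of $H=L^2([0,T],\R^d)$ is $\norm{\cdot}$, and that of $L^p(\Omega)$ is $\norm{\cdot}_p$. Constants $c$ may change from line to line and may depend on $p$, but never on $\ve$ or $\theta$.

For $p\ge2$, let $\mathcal S_p$ be the Banach space of adapted $\R^d$-valued processes $U$ such that $t\mapsto U_t$ is continuous from $[0,T]$ to $L^p(\Omega)$, with the norm $N_p(U)=\sup_{t\le T}\norm{U_t}_p$. We identify modifications and always take a progressively measurable one. By Jensen's inequality,
\begin{equation}\label{E:jensen}
\E[\norm{U}^p]\le T^{p/2-1}\,\E\int_0^T\abs{U_t}^pdt\le T^{p/2}N_p(U)^p .
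\end{equation}

The next lemma, proved in the Appendix, is all that we need about Volterra equations. It says that an approximate solution is close to the solution.

\begin{lemma}\label{L:stab}
Let $p\ge2$ and $x\in\R^d$. Let $f$ and $g$ be continuous on $[0,T]\times\R^d$, with values in $\R^d$ and $\R^d\otimes\R^r$, and $\ell$-Lipschitz in the second variable. The equation
\begin{equation*}
X_t=x+\int_0^tK(t-s)f(s,X_s)ds+\int_0^tK(t-s)g(s,X_s)dB_s
\end{equation*}
has a unique solution $X\in\mathcal S_p$, which is the limit of the Picard iterates started from $0$. Suppose that $U\in\mathcal S_p$ solves it with errors $(u,v)$, in the sense that
\begin{equation*}
U_t=x+\int_0^tK(t-s)[f(s,U_s)+u_s]ds+\int_0^tK(t-s)[g(s,U_s)+v_s]dB_s,
\end{equation*}
where $u$ and $v$ are progressively measurable and bounded in $L^p(\Omega)$. Then
\begin{equation}\label{E:stab}
N_p(X-U)\le c\big(\E[\norm{u}^p]^{1/p}+N_p(v)\big),
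\end{equation}
where $c$ depends only on $p$, $\ell$, $K$, $T$ and the dimensions.
\end{lemma}

As a limit of Picard iterates, the solution does not depend on $p$, and it is a deterministic continuous function when $g=0$. In particular, \eqref{E:sde} defines $X^\ve(\theta)$ under A1. We denote the true parameter by $\ts$ and write $X^\ve=X^\ve(\ts)$ and $X^0=X^0(\ts)$. The trajectory fitting estimator $\hat\theta_\ve$ is any measurable minimizer over $\Theta$ of
\begin{equation*}
Q_\ve(\theta)=\norm{X^\ve-X^0(\theta)}^2 .
\end{equation*}
Two conditions make the parameter identifiable.

\medskip\noindent\textbf{A2.} For $\theta\ne\ts$, the function $\overline b_\theta(t)=b(X^0_t(\theta),\theta)-b(X^0_t,\ts)$ is not zero in $H$.

\medskip\noindent\textbf{A3.} There is $L\in L^1([0,T])$ such that $L\star K=1$ on $(0,T]$.

\medskip
It is convenient to centre the model at the true value, by setting
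\begin{equation*}
\Theta_0=\Theta-\ts,\qquad F(h)=X^0(\ts+h)-X^0\quad\text{for }h\in\Theta_0 .
\end{equation*}
The second point below and its proof come from \cite[Lemma 2.1]{GY}.

\begin{lemma}\label{L:ident}
1) Under A1, the map $F:\Theta_0\to H$ is continuous.\\
2) Under A1--A3, it vanishes only at $h=0$.
\end{lemma}

\begin{proof}
The path $X^0(\theta)$ solves the equation of $X^0(\theta')$ with the errors $u=b(X^0(\theta),\theta)-b(X^0(\theta),\theta')$ and $v=0$. As $b$ is uniformly continuous on compact sets, $\norm{u}\to0$ when $\theta'\to\theta$. The first point follows from \eqref{E:stab}.

If $F(h)=0$ and $\theta=\ts+h$, then $K\star\overline b_\theta=F(h)=0$. Convolution with $L$ gives $\int_0^t\overline b_\theta(s)ds=0$ for all $t$. Hence $\overline b_\theta=0$, and $h=0$ by A2.
\end{proof}

\section{Consistency}\label{S:cons}

We call $h\in\Theta_0$ a \emph{fit} of $w\in H$ if it minimizes $\norm{w-F(\cdot)}$ over $\Theta_0$. Fits exist by continuity and compactness, and $\hat\theta_\ve-\ts$ is a fit of $X^\ve-X^0$. Since $F(0)=0$, every fit $h$ of $w$ satisfies $\norm{w-F(h)}\le\norm{w}$, and therefore
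\begin{equation}\label{E:two}
\norm{F(h)}\le2\norm{w}.
\end{equation}

\begin{proposition}\label{P:cons}
Assume A1--A3.\\
1) For each $M>0$ there is $m>0$ such that, if $\norm{w}<m$, every fit $h$ of $w$ satisfies $\abs{h}<M$.\\
2) For each $p\ge2$, we have $\E[\norm{X^\ve-X^0}^p]\le c\ve^p$.\\
In particular, $\hat\theta_\ve\to\ts$ in probability as $\ve\to0$.
\end{proposition}

\begin{proof}
By Lemma \ref{L:ident}, there is $m>0$ such that $\norm{F}\ge2m$ on the compact set $\{h\in\Theta_0:\abs{h}\ge M\}$. With \eqref{E:two}, this proves the first point. For the second, $X^0$ solves the equation of $X^\ve$ with the errors $u=0$ and $v=-\ve a(X^0)$, and we apply \eqref{E:stab} and \eqref{E:jensen}.
\end{proof}

\section{Asymptotic normality of the estimator}\label{S:clt}

In this section $\ts\in\mathring\Theta$, and $b$ is of class $\mathcal C^1$ on $\R^d\times\mathring\Theta$. The functions
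\begin{equation*}
A_s=\nabla_xb(X^0_s,\ts),\qquad D_s=\nabla_\theta b(X^0_s,\ts)
\end{equation*}
are then continuous. By Lemma \ref{L:stab}, the linear equations
\begin{align}
Y_t&=\int_0^tK(t-s)(A_sY_s+D_s)ds,\label{E:Y}\\
Z_t&=\int_0^tK(t-s)A_sZ_sds+\int_0^tK(t-s)a(X^0_s)dB_s\label{E:Z}
\end{align}
define, column by column, a deterministic continuous function $Y$ with values in $\R^d\otimes\R^{d_\Theta}$, and a process $Z$ that belongs to every $\mathcal S_p$. They are denoted by $Y^0(\ts)$ and $Z^0$ in \cite{GY}.

\begin{lemma}\label{L:exp}
Assume A1, $b\in\mathcal C^1(\R^d\times\mathring\Theta,\R^d)$ and $\ts\in\mathring\Theta$. For every $p\ge2$, as $\delta=\ve+\abs{h}\to0$ with $\ve\ge0$,
\begin{equation*}
N_p\big(X^\ve(\ts+h)-X^0-\ve Z-Yh\big)=o(\delta).
\end{equation*}
\end{lemma}

\begin{proof}
Set $V=\ve Z+Yh$, so that $\abs{V_s}\le c\delta(1+\abs{Z_s})$. Adding the equations of $X^0$, $\ve Z$ and $Yh$, we see that $X^0+V$ solves the equation of $X^\ve(\ts+h)$ with the errors
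\begin{align*}
u_s&=b(X^0_s,\ts)+A_sV_s+D_sh-b(X^0_s+V_s,\ts+h),\\
v_s&=\ve\,[a(X^0_s)-a(X^0_s+V_s)].
\end{align*}
By A1, $N_p(v)\le\ell\ve N_p(V)\le c\delta^2$.

Since $b$ is differentiable at $(X^0_s,\ts)$, we have $u_s/\delta\to0$ at every point of $[0,T]\times\Omega$. For small $h$, the mean value inequality gives $\abs{b(X^0_s,\ts+h)-b(X^0_s,\ts)}\le c\abs{h}$ uniformly in $s$. Together with A1, this yields
\begin{equation*}
\abs{u_s}\le c(\abs{V_s}+\abs{h})\le c\delta(1+\abs{Z_s}).
\end{equation*}
By dominated convergence, $\E\int_0^T\abs{u_s/\delta}^pds\to0$, and so $\E[\norm{u}^p]^{1/p}=o(\delta)$ by \eqref{E:jensen}. We conclude with \eqref{E:stab}.
\end{proof}

The limit in \cite{GY} is expressed through the quantities
\begin{align*}
\mathcal J(\ts)&=2\int_0^T\big(K\star(AY+D)(t)\big)^*\,K\star(AY+D)(t)\,dt,\\
\dot Q^1_0&=-2\int_0^T\big(K\star(AZ)(t)\big)^*\,K\star(AY+D)(t)\,dt,\\
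\dot Q^2_0&=-2\int_0^T\Big(\int_0^tK(t-s)a(X^0_s)dB_s\Big)^*K\star(AY+D)(t)\,dt .
\end{align*}
By \eqref{E:Y} and \eqref{E:Z}, they reduce to
\begin{equation}\label{E:JQ}
\mathcal J(\ts)=2\int_0^TY_t^*Y_t\,dt,\qquad(\dot Q^1_0+\dot Q^2_0)^*=-2\int_0^TY_t^*Z_t\,dt .
\end{equation}
The last assumption is a non-degeneracy condition.

\medskip\noindent\textbf{A4.} $\det\mathcal J(\ts)>0$.

\begin{theorem}\label{T:main}
Assume A1--A4, $b\in\mathcal C^1(\R^d\times\mathring\Theta,\R^d)$ and $\ts\in\mathring\Theta$. Then, as $\ve\to0$,
\begin{equation*}
\frac1\ve(\hat\theta_\ve-\ts)\longrightarrow-\mathcal J(\ts)^{-1}(\dot Q^1_0+\dot Q^2_0)^*
\end{equation*}
in $L^p(\Omega)$ for every $p\ge1$, and hence in probability. The limit is a centred Gaussian vector.
\end{theorem}

\begin{proof}
By A4 and \eqref{E:JQ}, we have $\abs{h}\le c\norm{Yh}$ for all $h\in\R^{d_\Theta}$, and
\begin{equation*}
\Lambda w=\Big(\int_0^TY_t^*Y_t\,dt\Big)^{-1}\int_0^TY_t^*w_t\,dt
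\end{equation*}
defines a bounded linear map from $H$ to $\R^{d_\Theta}$. The announced limit is $\Lambda Z$. The residual $w-Y\Lambda w$ is orthogonal in $H$ to every $Yh$, so that
\begin{equation}\label{E:pyth}
\norm{Y(h-\Lambda w)}^2=\norm{w-Yh}^2-\norm{w-Y\Lambda w}^2 .
\end{equation}

\emph{Step 1: a deterministic bound.} Lemma \ref{L:exp} with $\ve=0$ gives
\begin{equation}\label{E:F}
\norm{F(h)-Yh}=o(\abs{h})\quad\text{as }h\to0 .
\end{equation}
Let $w$ tend to $0$ in $H$ along any sequence, and let $h$ be any fit of $w$. Then $h\to0$ by Proposition \ref{P:cons} 1). From \eqref{E:two} and \eqref{E:F},
\begin{equation*}
\abs{h}\le c\norm{Yh}\le2c\norm{w}+o(\abs{h}),
\end{equation*}
whence $h=O(\norm{w})$. As $\ts$ is an interior point, $\Lambda w$ eventually lies in $\Theta_0$, and then $\norm{w-F(h)}\le\norm{w-F(\Lambda w)}$. Using \eqref{E:F} on both sides, we get
\begin{equation*}
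\norm{w-Yh}\le\norm{w-Y\Lambda w}+o(\norm{w}).
\end{equation*}
Since $\norm{w-Y\Lambda w}\le\norm{w}$, squaring this inequality and using \eqref{E:pyth} gives $\norm{Y(h-\Lambda w)}^2=o(\norm{w}^2)$. Thus $h-\Lambda w=o(\norm{w})$.

It follows that for each $\eta>0$ there is a constant $c_\eta$ such that
\begin{equation}\label{E:key}
\abs{h-\Lambda w}\le\eta\norm{w}+c_\eta\norm{w}^2\quad\text{for every $w\in H$ and every fit $h$ of $w$.}
\end{equation}
Indeed, we have just shown that the first term suffices when $\norm{w}$ is less than some $m_\eta>0$. When $\norm{w}\ge m_\eta$, the second term suffices, because $\abs{h-\Lambda w}\le\operatorname{diam}(\Theta)+c\norm{w}$.

\emph{Step 2: convergence.} Set $Z^\ve=\ve^{-1}(X^\ve-X^0)$. As $\hat\theta_\ve-\ts$ is a fit of $\ve Z^\ve$, the bound \eqref{E:key} gives, almost surely,
\begin{equation*}
\abs[\big]{\ve^{-1}(\hat\theta_\ve-\ts)-\Lambda Z}\le c\norm{Z^\ve-Z}+\eta\norm{Z^\ve}+c_\eta\ve\norm{Z^\ve}^2 .
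\end{equation*}
Let $p\ge2$. The first term tends to $0$ in $L^p(\Omega)$, by Lemma \ref{L:exp} with $h=0$ and \eqref{E:jensen}. By Proposition \ref{P:cons} 2), $\norm{Z^\ve}$ is bounded in $L^{2p}(\Omega)$. Therefore
\begin{equation*}
\limsup_{\ve\to0}\norm[\big]{\ve^{-1}(\hat\theta_\ve-\ts)-\Lambda Z}_p\le c\eta,
\end{equation*}
with $c$ independent of $\eta$. Letting $\eta\to0$ proves the convergence.

Finally, let $\mathcal G$ be the closed linear span in $L^2(\Omega)$ of the coordinates of $B_t$, $t\le T$. It contains the Wiener integrals and is stable under integration in time. Since $A$, $a(X^0)$ and $Y$ are deterministic, $\mathcal G$ contains the coordinates of the Picard iterates of \eqref{E:Z}, hence those of $Z_t$ and of $\Lambda Z$. So $\Lambda Z$ is a centred Gaussian vector.
\end{proof}

\begin{remark}
Theorem \ref{T:main} contains both assertions of \cite[Theorem 4.4]{GY}. It dispenses with the second derivatives of $b$, the growth conditions on the derivatives of $b$, the pointwise conditions on $K$ and $K'$, and the Sobolev embedding on $\Theta$.

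For the convergence in $L^p$, \cite{GY} also assumes the condition A2$'[\rho]$, namely that $\norm{\overline b_\theta}^2\ge c\abs{\theta-\ts}^\rho$ on $\Theta$ for some $c,\rho>0$. We have not used it, and in fact it holds automatically with $\rho=2$. Indeed, $\norm{F(h)}/\abs{h}$ is bounded away from zero for small $h\neq0$ by \eqref{E:F} and A4, and on the rest of $\Theta_0\setminus\{0\}$ by Lemma \ref{L:ident} and compactness. Young's inequality then gives
\begin{equation*}
\abs{\theta-\ts}\le c\norm{F(\theta-\ts)}=c\norm{K\star\overline b_\theta}\le c\norm{K}_{L^1([0,T])}\norm{\overline b_\theta}.
\end{equation*}
\end{remark}

\section{Appendix}\label{S:app}

\begin{proof}[Proof of Lemma \ref{L:stab}]
We use the Burkholder--Davis--Gundy inequality in the form $\norm{\int_0^T\varphi_sdB_s}_p^2\le c\norm{\int_0^T\abs{\varphi_s}^2ds}_{p/2}$, for progressively measurable $\varphi$. The same bound holds for $\int_0^T\varphi_sds$ by the Cauchy--Schwarz inequality. Hence, for a deterministic $k\in L^2([0,T])$ and progressively measurable $\varphi,\psi$ bounded in $L^p(\Omega)$, Minkowski's inequality in $L^{p/2}(\Omega)$ gives
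\begin{equation}\label{E:bdg}
\norm[\Big]{\int_0^Tk(s)(\varphi_sds+\psi_sdB_s)}_p^2\le c_0\int_0^Tk(s)^2\big(\norm{\varphi_s}_p^2+\norm{\psi_s}_p^2\big)ds,
\end{equation}
where $c_0$ depends only on $p$, $T$ and the dimensions.

Extend $K$ by zero outside $(0,T]$, and set, for $U\in\mathcal S_p$,
\begin{equation*}
\Phi(U)_t=x+\int_0^TK(t-s)\big(f(s,U_s)ds+g(s,U_s)dB_s\big).
\end{equation*}
This process is adapted. As $f$ and $g$ have linear growth, \eqref{E:bdg} with $k=K(t-\cdot)-K(t'-\cdot)$ and the continuity of translations in $L^2(\R)$ show that $\Phi(U)\in\mathcal S_p$. With $k=K(t-\cdot)$, we obtain for $U,U'\in\mathcal S_p$,
\begin{equation*}
\norm{\Phi(U)_t-\Phi(U')_t}_p^2\le2c_0\ell^2\int_0^tK(t-s)^2\norm{U_s-U'_s}_p^2\,ds .
\end{equation*}
By dominated convergence, we can choose $\gamma>0$ such that
\begin{equation*}
2c_0\ell^2\int_0^Te^{-2\gamma s}K(s)^2ds\le\frac14 .
\end{equation*}
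Then $\Phi$ is a contraction of ratio $1/2$ for the equivalent norm $N(U)=\sup_{t\le T}e^{-\gamma t}\norm{U_t}_p$. Banach's fixed point theorem gives the unique solution $X=\lim_n\Phi^n(0)$. For any $U\in\mathcal S_p$,
\begin{equation*}
N(X-U)\le N(\Phi(X)-\Phi(U))+N(\Phi(U)-U)\le\tfrac12N(X-U)+N(\Phi(U)-U),
\end{equation*}
and thus $N_p(X-U)\le2e^{\gamma T}N_p(U-\Phi(U))$. If $U$ solves the equation with errors $(u,v)$, then
\begin{equation*}
U_t-\Phi(U)_t=K\star u(t)+\int_0^tK(t-s)v_sdB_s .
\end{equation*}
The first term is bounded by $\norm{K}_{L^2([0,T])}\norm{u}$, by the Cauchy--Schwarz inequality. The second has $L^p(\Omega)$ norm at most $cN_p(v)$, by \eqref{E:bdg}. This proves \eqref{E:stab}.
\end{proof}

\end{document}
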